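# EVOLUTIONARY PARETO DISTRIBUTIONS WITH AN UNSPECIFIED FIRST REGIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** – A sample has a Pareto tail above an unknown threshold $x_1$, where its local Pareto index jumps. Picard and Tribouley found the limit law for estimating $x_1$ when the first regime is also Pareto, $x_1$ is fixed and the jump tends to zero. We obtain the same law with a nonparametric first regime and a threshold that may move far into the tail, and we also cover jumps that do not vanish. One procedure, with no tuning parameter, treats all these cases. The main condition compares a Kullback–Leibler information with the logarithm of the number of possible positions of the change. Its constant is exact: on one side we recover the parametric limit law, and on the other no estimator is uniformly consistent. The tail index and extreme quantiles are estimated as accurately as if $x_1$ were known.

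**Keywords:** Change point; Likelihood process; Pareto distribution; Threshold selection; Multiscale statistic

## 1. Introduction

Let $X_1,\dots,X_n$ be independent, with common distribution function given by
$$
1-F(x)=\exp\Big(-\int_{x_0}^x\lambda(y)\,\frac{dy}{y}\Big)\quad(x\ge x_0),\qquad \lambda(x)=\beta\quad(x>x_1). \tag{1}
$$
Here $0<x_0<x_1$, the local index $\lambda$ is positive and locally integrable, and $\alpha:=\lambda(x_1)\ne\beta$. We want to estimate the threshold $x_1$, the index $\beta$ and the extreme quantiles.

Picard and Tribouley [13] treat the *two-Pareto model*, in which $\lambda=\alpha$ on $[x_0,x_1]$. They fix $x_0,x_1$ and let $d_n=\beta-\alpha\to0$. They find that the likelihood estimator of $x_1$ converges at rate $nd_n^2$ to the maximizer of a Brownian motion with triangular drift. Their theorems are stated for $nd_n^2\to\infty$, while the supporting propositions assume $nd_n^4\to\infty$. In applications the law below the threshold is unknown, and they leave the case of a general first regime open.

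On the logarithmic scale, (1) is a hazard rate with a change point. For a fixed jump, Yao [16] obtained the rate $n$, and Ferger [7] gave limit laws with estimated nuisance parameters, including more general hazards with one jump. A monotone first regime is considered in [2,8]. Dachian and Yang [4] obtained both the Poisson and the Wiener limits for a parametric intensity with variable jump size. Müller and Song [11] obtained the Wiener limit, by a two-stage method, for a regression function that is smooth apart from one jump.

In extreme value theory, Grama and Spokoiny [9] select the threshold by successive lack-of-fit tests and prove oracle bounds with a logarithmic loss. Drees, Janßen, Resnick and Wang [5] find that the widely used minimum distance rule tends to put the threshold too high, which inflates the variance of the Hill estimator. For Gaussian sequences with piecewise constant means, exact detection boundaries are known [1,3,15], and Verzelen, Fromont, Lerasle and Reynaud-Bouret [15] show that changes of high enough energy can be located at the parametric rate.

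We determine, with the exact constant, when the parametric *limit law* can be attained with a first regime of unknown shape. To our knowledge, none of these works answers that question. Regularity is needed only in a window below $x_1$, which is unknown and may shrink. Below the window, $\lambda$ may have any number of jumps, larger than the one at $x_1$. As special cases we obtain the four joint limits of [13] under $nd_n^2\to\infty$, an exact iterated logarithm boundary for a threshold far in the tail, and the exact critical jump for a Hölder first regime.

Our estimator is not the global maximum likelihood estimator. The two-Pareto likelihood is misspecified under (1), and it is unbounded even when correctly specified [12]. We maximize it on an interval chosen from the data. Testing from the top of the sample follows [9], the additive scale penalty is that of Dümbgen and Spokoiny [6], and the local refinement with plugged-in parameters is in the spirit of [7,11]. The additional ingredient is a second scan, which turns a barely significant detection into consistent estimates of the jump and of its position.

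## 2. Study of the likelihood ratio process

All quantities may depend on $n$. Put
$$
p=1-F(x_1),\qquad k=np,\qquad \delta=\beta/\alpha-1,\qquad \phi(z)=z-1-\log z .
$$
Given $h>0$ with $p(1+h)\le1$, define the *profile* $\psi$ of the first regime by
$$
\beta/\lambda(x)=1+\delta\psi(u)\quad\text{when}\quad 1-F(x)=p(1+hu),\quad 0\le u\le1 .
$$
Thus $\psi(0)=1$. Set
$$
\mathcal E=k\min_{\theta>0}\Big\{\phi(\theta)+h\int_0^1\phi\big(\theta(1+\delta\psi(u))\big)\,du\Big\},\qquad N=\frac{\log(e/p)}{h}. \tag{2}
$$
The quantity $\mathcal E$ is the Kullback–Leibler information that the window and the tail together carry against a single Pareto law. Up to constants, $N$ is the number of such windows that fit below $x_1$ on the scale $-\log(1-F)$.

Write $\log_3$ for the third iterate of $x\mapsto\log(e+x)$. We assume that the following conditions hold for *some* sequence $h$, which the statistician does not know.

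**(H1)** $\limsup p<1$, $h$ is bounded, and $\delta\to\delta^*$. The profiles $\psi$ are equicontinuous, and $1+\delta\psi$ takes its values in a fixed compact subset of $(0,\infty)$.

**(H2)** $\mathcal E\to\infty$ and $\limsup\,(\log N)/\mathcal E<1$.

**(H3)** $\log_3\big(n\min\{1,\|\beta/\lambda-1\|_\infty^2\}\big)=o(\mathcal E)$.

The main condition is (H2). Condition (H3) holds for every $\lambda$ as soon as $\mathcal E/\log\log\log n\to\infty$, and it is automatic in the examples of Section 3.2. All three conditions hold for any fixed law (1) whose index is continuous on some interval $[y,x_1]$, $y<x_1$.

Let $X_{(1)}>\dots>X_{(n)}$ be the order statistics and let $Z_i=i\log(X_{(i)}/X_{(i+1)})$ for $i<n$. For an interval of integers $J$, write $\bar Z_J$ for the mean of the $Z_i$ over $J$.

*First scan.* A *design* is a triple $w=(a,\ell,D)$ of positive integers such that $\ell$ is a power of two, $\ell$ divides $a$, and the end point $b=a+D\ell$ is less than $n$. Its blocks are $I_0=(0,a]$ and $I_j=(a+(j-1)\ell,a+j\ell]$ for $1\le j\le D$. Define
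$$
G(w)=\min_{\theta>0}\sum_{j=0}^D|I_j|\,\phi(\theta\bar Z_{I_j}),\qquad N(w)=\frac a\ell\log\frac{en}a,\qquad \pi(w)=\sqrt{\log N(w)}+4\sqrt D,
$$
$$
M=\max_w\big(\sqrt{G(w)}-\pi(w)\big)^+,\qquad q=\sqrt{\log_3(\min\{M,n\})}.
$$
Call $w$ *significant* if $\sqrt{G(w)}\ge\pi(w)+q$. Let $\hat w$ be a significant design with the smallest end point. Denote its end point by $\hat b$ and its block length by $\hat\ell$, and put $r=\pi(\hat w)+q$.

*Second scan.* Let $\tilde\beta=1/\bar Z_{(0,\lceil \hat b/\log r\rceil]}$. Call $J=(i,j]\subset(0,n-1]$ *admissible* if $i\ge\hat b-r^5\hat\ell$ and $|J|\ge r^{-4}\hat\ell$. Among the admissible intervals with
$$
|J|\,(\tilde\beta\bar Z_J-1)^2\ge r, \tag{3}
$$
let $\hat J=(\hat\imath,\hat\jmath]$ be one with the smallest right end. Put
$$
\tilde\alpha=1/\bar Z_{\hat J},\qquad\hat\delta=\tilde\beta/\tilde\alpha-1,\qquad \mathcal I=[X_{(\hat\jmath)},X_{(2\hat\imath-\hat\jmath)}].
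$$
Ties are broken by any fixed rule. We shall see that these objects exist with probability tending to one. Otherwise they are defined arbitrarily.

Let $K(x)=\#\{i:X_i>x\}$. Up to a factor free of $x$, the two-Pareto likelihood with indices $\tilde\alpha,\tilde\beta$ and threshold $x$ is
$$
L_n(x)=(\tilde\beta/\tilde\alpha)^{K(x)}\prod_{X_i>x}(X_i/x)^{\tilde\alpha-\tilde\beta}.
$$
We study the process
$$
\Gamma_n(t)=\frac{L_n(x(t))}{L_n(x_1)}\,1_{\{x(t)\in\mathcal I\}},\qquad x(t)=x_1\exp\Big(\frac t{\beta k\delta^2}\Big).
$$

**THEOREM 1.** – *Assume (H1)–(H3). There is $c>0$ such that $\sup_te^{c|t|}\Gamma_n(t)=O_P(1)$. Moreover, $\Gamma_n$ converges weakly, for the Skorokhod topology on compact sets, to the following process $\Gamma$.*

- *If $\delta^*=0$, then $\log\Gamma(t)=W(t)-|t|/2$, where $W$ is a two-sided standard Brownian motion.*
- *If $\delta^*\ne0$, then*
$$\log\Gamma(t)=\frac{t}{\delta^*(1+\delta^*)}-\Pi(t)\log(1+\delta^*),$$
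*where $\Pi$ is a nondecreasing, right-continuous Poisson process with $\Pi(0)=0$. Its intensity is $(\delta^*)^{-2}$ on $t>0$ and $(\delta^*)^{-2}(1+\delta^*)^{-1}$ on $t<0$.*

These are the limits of the true likelihood ratio in the two-Pareto model with $\alpha$ and $\beta$ known.

## 3. Estimation

Let $\hat x_1$ maximize $L_n$ over the observations lying in $\mathcal I$, and let $\hat K=K(\hat x_1)$. Define the Hill estimator, the Weissman estimator of the quantile $Q(u)=F^{-1}(1-u)$, and a Pitman-type estimator of the threshold by
$$
\hat\beta=\frac1{\bar Z_{(0,\hat K]}},\qquad \hat Q(u)=\hat x_1\Big(\frac{\hat K}{nu}\Big)^{1/\hat\beta},\qquad \log\bar x_1=\frac{\int_{\mathcal I}(\log x)L_n(x)\,dx/x}{\int_{\mathcal I}L_n(x)\,dx/x}.
$$
Let $\zeta$ maximize $\Gamma$, over $\mathbb R$ if $\delta^*=0$ and over the jump points of $\Pi$ otherwise. Let $\bar\zeta=\int t\,\Gamma(t)\,dt/\int\Gamma(t)\,dt$.

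**THEOREM 2.** – *Assume (H1)–(H3). Then $\hat\delta/\delta\to1$ and $\hat K/k\to1$ in probability, and*
$$
\Big(\beta k\delta^2\log\frac{\hat x_1}{x_1},\ \ \beta k\delta^2\log\frac{\bar x_1}{x_1},\ \ \sqrt k\Big(\frac{\hat\beta}\beta-1\Big)\Big)\Rightarrow(\zeta,\bar\zeta,\xi),
$$
*where $\xi$ is standard normal and independent of $\Gamma$. If $u/p\to0$, then*
$$
\frac{\beta\sqrt k}{\log(p/u)}\log\frac{\hat Q(u)}{Q(u)}\Rightarrow\mathcal N(0,1).
$$

The normalizations can be estimated, so the theorem gives confidence intervals. When $\delta^*=0$, it is known that $\mathbb E\zeta^2=26$ and $\mathbb E\bar\zeta^2\approx19.23$, the latter being the parametric efficiency bound [10,14].

### 3.1. Sharpness of the conditions

**THEOREM 3.** – *Let a sequence of laws satisfy (H1), $\mathcal E\to\infty$ and $\liminf\,(\log N)/\mathcal E>1$. Let $\mathcal F_n$ be the set of laws (1) that have the same $h$, $\psi$ and $\mathcal E$ as the $n$-th law, a relative jump between $0$ and $\delta$, and a tail probability in $[p,\sqrt p]$. Then, for all estimators $T_n$ and all $\varepsilon_n\to0$,*
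$$
\inf_{F\in\mathcal F_n}\mathbb P_F\Big(\beta(F)\Big|\log\frac{T_n}{x_1(F)}\Big|\le\varepsilon_n\log\frac1p\Big)\to0. \tag{4}
$$

Over $\mathcal F_n$, the number $N$ varies by a factor of at most two. So the constant $1$ in (H2) cannot be improved for any profile, even if the profile is known. We do not treat the critical case $(\log N)/\mathcal E\to1$.

Condition (H3) cannot simply be dropped. Suppose that $T_n$ is consistent at a fixed two-Pareto law with threshold $x_1$, and multiply the index above $2x_1$ by $1+c/\sqrt n$. By contiguity, $T_n\to x_1$ still holds for each fixed $c$, hence also for some slowly growing $c_n\to\infty$. The resulting laws satisfy (H1) and (H2), but their threshold is $2x_1$.

### 3.2. Two examples

**COROLLARY 1.** – *Consider the two-Pareto model.*

(i) *Let $x_0,x_1$ be fixed, $\alpha,\beta\to\alpha^*>0$ and $nd_n^2\to\infty$. Put $p^*=(x_0/x_1)^{\alpha^*}$, $\hat x_0=X_{(n)}$ and $\hat\alpha=1/\bar Z_{(\hat K,n-1]}$. With $E$ standard exponential, the following hold jointly, with independent limits:*
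$$
n(\hat x_0-x_0)\Rightarrow\frac{x_0}{\alpha^*}E,\qquad nd_n^2(\hat x_1-x_1)\Rightarrow\frac{\alpha^*x_1}{p^*}\zeta,
$$
$$
\sqrt n(\hat\alpha-\alpha)\Rightarrow\mathcal N\Big(0,\frac{\alpha^{*2}}{1-p^*}\Big),\qquad\sqrt n(\hat\beta-\beta)\Rightarrow\mathcal N\Big(0,\frac{\alpha^{*2}}{p^*}\Big).
$$

(ii) *Let $p\to0$ and $\delta\to\delta^*\in(-1,\infty)$, and put $\rho=k\phi(\alpha/\beta)/\log\log(1/p)$. If $\liminf\rho>1$, Theorems 1 and 2 apply. If $\limsup\rho<1$, then (4) holds over the two-Pareto laws with the same value of $k\phi(\alpha/\beta)$ and a tail probability in $[p,\sqrt p]$.*

Part (i) is the setting of Theorem 2 of [13]. The constants have been recomputed and differ from those printed there.

For the second example, fix $s\in(0,1]$ and $L,\beta>0$. Take a sequence $p_n$ with $\limsup p_n<1$, $np_n\to\infty$ and $\log\log(e/p_n)=o(\log(np_n))$. For $c>0$, let $\mathcal H_n(c)$ be the set of laws (1) with tail index $\beta$ and $p\in[p_n/2,p_n]$ such that $|\lambda(x)-\lambda(x')|\le L|\log(x/x')|^s$ on $[x_0,x_1]$ and
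$$
|\beta-\alpha|\ge c\,d^*(k),\qquad d^*(k)=\Big(\frac{(s+1)\,\beta L^{1/s}}{s^2}\,\frac{\log k}k\Big)^{s/(2s+1)}.
$$

**COROLLARY 2.** – *If $c>1$, Theorems 1 and 2 apply along every sequence of laws in $\mathcal H_n(c)$ with $\alpha\to\beta$. If $c<1$, then $\inf_{\mathcal H_n(c)}\mathbb P(|\log(T_n/x_1)|\le\varepsilon_n)\to0$ for all estimators $T_n$ and all $\varepsilon_n\to0$.*

The procedure uses none of $s$, $L$, $\beta$, $p_n$.

## 4. Proofs

### 4.1. Proof of Theorem 1

Section 4.2 writes the $Z_i$ as perturbed exponential variables and bounds their fluctuations. Proposition 1 shows that the first scan finds the position of the change and the scale $\delta^{-2}$ up to powers of $r$. This leaves so few candidates that the noise is negligible in the second scan (Proposition 2). Proposition 3 expands the likelihood on $\mathcal I$, and the theorem is deduced from it at the end of Section 4.5.

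Throughout, $c$ and $C$ are positive nonrandom constants that may change from line to line. Inequalities between random quantities are meant on events of probability tending to one.

For a positive function $z$ with mean $\bar z$ on an interval $I$, put
$$
\mathcal D(z):=\min_\theta\int_I\phi(\theta z)=\int_I\phi(z)-|I|\,\phi(\bar z). \tag{5}
$$
The minimum is attained at $\theta=1/\bar z$. For functions with values in a fixed compact subset of $(0,\infty)$,
$$
\mathcal D(z)\asymp\int_I(z-\bar z)^2,\qquad\big|\sqrt{\mathcal D(z)}-\sqrt{\mathcal D(z')}\big|\le C\|z-z'\|_{L^2(I)}. \tag{6}
$$
The second bound holds because $\sqrt\phi$ is locally Lipschitz.

By (H1), there is $\eta\in(0,1]$ with $\eta h\le1/2$ and $|\psi-1|\le1/4$ on $[0,\eta]$. Hence (6) and (5) give
$$
\mathcal E\asymp kh\delta^2,\qquad\text{and}\qquad\mathcal E\sim kh\int_0^1\phi(1+\delta\psi)\quad\text{if }h\to0. \tag{7}
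$$
In particular, $\mathcal E\to\infty$ implies $kh\to\infty$ and $k^{-1/2}=o(\delta)$. We put $K=K(x_1)=k+O_P(\sqrt k)$ and $m=\lfloor kh-(kh)^{3/4}\rfloor$.

### 4.2. Representation and fluctuations of the spacings

**LEMMA 1.** – *The sample can be constructed so that, given $K$, there are independent standard exponential variables $e'$, $e''$ and $e_i$ ($i\ne K$) with the following property. With $e_K=e'+e''$,*
$$
\beta Z_i=e_i(1+\mu_i),\qquad1\le i\le K+m,
$$
*where $\mu_i=0$ for $i<K$, $|\mu_K|\le2|\delta|$, and $\mu_i=\delta\psi((i-K)/m)+o_P(\delta)$ uniformly for $i>K$. All the $1+\mu_i$ lie in a fixed compact subset of $(0,\infty)$.*

*Proof.* – The $U_i=1-F(X_{(i)})$ are increasing uniform order statistics. Put $U_{n+1}=1$ and $g(u)=\beta/\lambda(Q(u))$. Then
$$
\beta Z_i=i\int_{U_i}^{U_{i+1}}g(u)\,\frac{du}u. \tag{8}
$$
Given $K$, the points on the two sides of $p$ form independent uniform samples. Below $p$, Rényi's representation gives $e_i=i\log(U_{i+1}/U_i)$ for $i<K$ and $e'=K\log(p/U_K)$. Above $p$, we may write
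$$
U_{K+1}-p=\sigma e'',\qquad U_{i+1}-U_i=\sigma e_i\quad(K<i\le n),\qquad\sigma=\frac{1-p}{e''+\sum_{K<i\le n}e_i}.
$$
Here $n\sigma=1+O_P(n^{-1/2})$. The number of points in $(p,p(1+h)]$ is binomial with mean $kh$, so $K+m<n$ and $U_{K+m+1}\le p(1+h)$.

By Kolmogorov's inequality, uniformly for $K\le i\le K+m$ and $u\in[\max(p,U_i),U_{i+1}]$,
$$
\frac{i\sigma}u=1+O_P(k^{-1/2})=1+o_P(\delta),\qquad\frac{u/p-1}h=\frac{i-K}m+o_P(1).
$$
Insert these in (8) and use equicontinuity. For $i=K$ this gives $\beta Z_K=e'+(1+\delta+o_P(\delta))e''$. ∎

Put $S(J)=\sum_{i\in J}(e_i-1)$ and $G^0(w)=\sum_{j=0}^D|I_j|\phi(\bar e_{I_j})$.

**LEMMA 2.** – *There is a random variable $\Xi=O_P(1)$ with the following properties.*

(a) *$\sqrt{G^0(w)}\le\pi(w)-\sqrt D+\Xi$ for every design $w$.*

(b) *For every $R\ge1$ and every interval $J\subset[K-R\delta^{-2},K+R\delta^{-2}]$,*
$$
|\delta S(J)|\le\Xi R^{0.02}(\delta^2|J|)^{0.49}\le C\,\Xi R^{0.51}.
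$$

(c) *$\max_{j<K}|S((0,j])|\le\Xi\sqrt k$.*

*Proof.* – Given $K$, the law of $(e_i)$ has density $e_K$ with respect to the i.i.d. exponential law $\mathbb P_0$. So $\mathbb P(A\mid K)\le(2\mathbb P_0(A))^{1/2}$ for every event $A$, and it suffices to argue under $\mathbb P_0$. Part (c) is then Kolmogorov's inequality.

(a) Chernoff's bound gives $\mathbb P_0(|I|\phi(\bar e_I)>x)\le2e^{-x}$. Hence $G^0(w)$ is stochastically smaller than $(D+1)\log2$ plus a Gamma variable of shape $D+1$. Applying Chernoff's bound to that variable, with $\phi(z)\ge(\sqrt z-1)^2$, we get
$$
\mathbb P_0\big(\sqrt{G^0(w)}>2\sqrt{D+1}+\sqrt x\big)\le e^{-x}.
$$
For $t>0$, take $x=x(w)=\log N(w)+3\log(1+\log N(w))+D+t$. Then
$$
2\sqrt{D+1}+\sqrt x\le\sqrt{\log N(w)}+3\sqrt D+3+\sqrt t .
$$
For integers $u\ge1$ and $v\ge0$, at most $3\cdot2^v$ pairs $(a,\ell)$ satisfy $\log(en/a)\in[u,u+1)$ and $a/\ell\in[2^v,2^{v+1})$. Therefore
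$$
\sum_we^{-x(w)}\le Ce^{-t}\sum_{u\ge1,\ v\ge0}\frac1{u(1+v+\log u)^3}\le Ce^{-t}.
$$

(b) As in [13], we use a Hölder norm. Extend $(e_i)$ to $i\in\mathbb Z$. Let $W_n$ be the polygonal process with $W_n(0)=0$ and increment $\delta(e_{K+i}-1)$ on $[(i-1)\delta^2,i\delta^2]$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|W_n(t)-W_n(t')|^\nu\le C_\nu|t-t'|^{\nu/2}$ for every $\nu\ge2$. By Kolmogorov's continuity criterion and scaling, the $0.49$-Hölder seminorm $V(R)$ of $W_n$ on $[-R,R]$ satisfies $\mathbb EV(R)\le CR^{0.01}$. So $\sum_{j\ge0}2^{-0.02j}V(2^j)$ has bounded expectation, which proves (b). ∎

We shall use the following consequence of (b), in which $R$ may be random:
$$
R\to\infty,\quad J\subset[K-R\delta^{-2},K+R\delta^{-2}],\quad|J|\ge cR\delta^{-2}\quad\Longrightarrow\quad\bar e_J=1+o_P(\delta). \tag{9}
$$

For a design with $b\le K+m$, write $\beta\bar Z_{I_j}=\bar e_{I_j}(1+\tilde\mu_j)$. Thus $\tilde\mu_j$ is the mean of the $\mu_i$ over $I_j$ with weights $e_i$. Put $1+\nu_j=(1+\tilde\mu_j)/(1+\tilde\mu_0)$, so that $|\nu_j|\le C|\delta|$.

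**LEMMA 3.** – *For such a design, $\sqrt{G(w)}\le\sqrt{G^0(w)}+C\sqrt{B(w)}$, where $B(w)=\sum_{j=1}^D\ell\,\nu_j^2(1+\bar e_{I_j})$.*

*Proof.* – We have $\phi(z(1+\nu))=\phi(z)+\phi(1+\nu)+\nu(z-1)$ and $(z-1)^2\le2\phi(z)\max(1,z)$. So, for $1+\nu$ in a compact subset of $(0,\infty)$,
$$
\sqrt{\phi(z(1+\nu))}\le\sqrt{\phi(z)}+C|\nu|\sqrt{1+z}.
$$
Take $\theta=\beta/(1+\tilde\mu_0)$ in the definition of $G$ and apply Minkowski's inequality. ∎

### 4.3. The first scan

**PROPOSITION 1.** – *With probability tending to one, $\hat w$ exists. Moreover, $r\to\infty$ in probability, $r^2\le Cm\delta^2$, and*
$$
0\le\hat b-K\le\min\{m,\,Cr^2\delta^{-2}\},\qquad cr^{-2}\le\hat\ell\delta^2\le Cr^4.
$$

*Proof.* – **Step 1: a significant design ends by $K+m$.** Fix a small $\varepsilon>0$. Let $\ell$ be the power of two in $(\varepsilon m/2,\varepsilon m]$, and let $a$ be the largest multiple of $\ell$ smaller than $K$. Let $D$ be maximal with $b\le K+m$, and call this design $w^*$. Then $D\le2/\varepsilon+1$ and $N(w^*)\le CN/\varepsilon$, so
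$$
\pi(w^*)\le\sqrt{\log^+N}+C_\varepsilon .
$$

Define two functions on the real interval $(0,K+m]$. The function $z$ equals $\beta\bar Z_{I_j}$ on the $j$-th block, and on $(b,K+m]$ it equals its mean over $(0,b]$. The function $z^*(v)$ equals $1$ for $v\le K$ and $1+\delta\psi((v-K)/m)$ for $v>K$. Then $\mathcal D(z)=G(w^*)$. Since $K\sim k$ and $m\sim kh$, we also have $\mathcal D(z^*)=(1+o_P(1))\mathcal E$.

We bound $\|z-z^*\|_2^2$ using Lemma 1, Lemma 2(c) and (9):

- the block $I_0$ contributes $O_P(1)$;
- the block $I_1$ and the interval $(b,K+m]$ contribute at most $C\varepsilon m\delta^2$;
- the other blocks contribute at most $m\delta^2(\omega(\varepsilon)+o_P(1))^2$, where $\omega$ is a common modulus of continuity of the profiles.

By (6) and (7), $\sqrt{G(w^*)}\ge(1-\varepsilon')\sqrt{\mathcal E}$, where $\varepsilon'\to0$ as $\varepsilon\to0$. For $\varepsilon$ small enough, (H2) gives
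$$
M\ge\sqrt{G(w^*)}-\pi(w^*)\ge c\sqrt{\mathcal E}. \tag{10}
$$
In particular $q\to\infty$.

Next we show that $q^2=o_P(\mathcal E)$. Put $\chi=\|\beta/\lambda-1\|_\infty\ge|\delta|$, and suppose first that $\chi\le1/2$. By (8), $\beta Z_i=E_i(1+\mu_i')$ for all $i<n$, where $|\mu_i'|\le\chi$ and the $E_i=i\log(U_{i+1}/U_i)$ are i.i.d. standard exponential. Lemmas 2(a) and 3 apply to this representation for all designs, and they give $M\le O_P(1)+C\chi\sqrt n\le n\chi^2$. So, for every $\chi$, we have $q^2\le\log_3(4n\min\{1,\chi^2\})$, which is $o(\mathcal E)$ by (H3).

By (10), $w^*$ is significant. A design with $b<K$ has $G\le G^0$, so it is not significant, by Lemma 2(a). Hence $K\le\hat b\le K+m$.

**Step 2: a better bound on $\hat b$.** Put
$$
N_*=k\delta^2\log(e/p)=Nkh\delta^2,\qquad r_*=q+\sqrt{\log N_*}.
$$
Then $r_*\to\infty$, and $r_*^2\le Cm\delta^2$ by (H2) and (7). Let $A$ be a large constant, and let $\ell$ be the power of two in $[Ar_*^2\delta^{-2},2Ar_*^2\delta^{-2})$.

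Suppose that $2\ell\le\eta m$. Consider $w=(a,\ell,2)$, where $a$ is the largest multiple of $\ell$ smaller than $K$. Then $a\ge k/2\ge\ell$ and $I_2\subset(K,K+\eta m]$. By Lemma 1, Lemma 2(c) and (9),
$$
\beta\bar Z_{I_0}=1+o_P(\delta),\qquad|\beta\bar Z_{I_2}-1|\ge|\delta|/2 .
$$
By (6), $G(w)\ge c_0\ell\delta^2\ge c_0Ar_*^2$, where $c_0$ does not depend on $A$. Also $N(w)\le N_*$, so $\pi(w)+q\le r_*+6\le2r_*$. With $A=4/c_0$, the design $w$ is significant, and $\hat b\le K+2\ell$.

If instead $2\ell>\eta m$, then $m\le Cr_*^2\delta^{-2}$ and we use Step 1. In both cases
$$
\hat b\le K+m'\quad\text{for some }m'\le m\text{ with }m'\delta^2\asymp r_*^2. \tag{11}
$$

**Step 3: the shape of $\hat w$.** Now write $\hat w=(a,\ell,D)$ and $B=B(\hat w)$. We have $\sqrt{G(\hat w)}\ge r$, whereas $\sqrt{G^0(\hat w)}\le r-\sqrt D$ by Lemma 2(a). So Lemma 3 gives
$$
1\le D\le CB. \tag{12}
$$
We bound $B$ in two ways. First, $z\le2+2\phi(z)$ and $D\le r^2$, so
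$$
B\le C\delta^2\big(D\ell+G^0(\hat w)\big)\le C\delta^2\ell r^2. \tag{13}
$$

Second, $\nu_j=0$ unless $I_j$ meets $[K,K+m']$. If $\ell\le m'$, all such blocks lie in $[K-m',K+m']$, and (9) gives $B\le C\delta^2m'$. If $\ell>m'$, the only such block is $I_D$, and it contains $K$. In that case $\tilde\mu_0=0$, and (9) gives $\bar e_{I_D}\to1$ and $|\nu_D|\le C|\delta|m'/\ell$. Therefore
$$
B\le C\delta^2m'\min\{1,m'/\ell\}. \tag{14}
$$
Combining (11)–(14),
$$
D\le Cr_*^2,\qquad cr^{-2}\le\ell\delta^2\le Cr_*^4. \tag{15}
$$

It remains to compare $r$ with $r_*$. Since $\ell\le a$, we have $\hat b/(D+1)\le a\le\hat b$. So $ckr_*^{-2}\le a\le Ck$, and (15) yields
$$
cN_*r_*^{-6}\le N(\hat w)\le CN_*r^2 .
$$
It follows that $r_*-\sqrt{\log(Cr_*^6)}\le r\le Cr_*+\sqrt{\log(Cr^2)}$. Hence $r\asymp r_*$, and the proposition follows from (11) and (15). ∎

### 4.4. The second scan

**PROPOSITION 2.** – *With probability tending to one, $\hat J$ and $\mathcal I$ exist. Moreover, $\tilde\beta/\beta=1+o_P(\delta)$, and each of*
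$$
\hat\delta/\delta,\qquad\delta^2|\hat J|/r,\qquad\delta^2(\hat\jmath-K)/r
$$
*tends to $1$ in probability.*

*Proof.* – By Proposition 1, $\hat b\asymp k$ and $r\delta^{-2}=o_P(m)$. In particular $\lceil\hat b/\log r\rceil<K$. By Lemma 2(c) and $r^2\le Ck\delta^2$,
$$
\tilde\beta/\beta-1=O_P(k^{-1/2}\log r)=o_P(\delta). \tag{16}
$$

Consider an admissible $J$ whose right end is at most $K+2r\delta^{-2}$, and put $J^+=J\cap(K,\infty)$. By Proposition 1, $J$ lies within $r^{10}\delta^{-2}$ of $K$, and $\delta^2|J|\ge r^{-7}$. Lemma 2(b) gives
$$
|S(J)|+|S(J^+)|\le2\,\Xi\,r^{0.27}\sqrt{|J|}.
$$
On $J^+$ we have $\mu_i=\delta(1+o_P(1))$ uniformly. Also $e_K\mu_K=O_P(1)$, $|J|\le Ck$ and $|\delta||J^+|/\sqrt{|J|}\le\sqrt{2r}$. Together with (16), these bounds show that, uniformly in such $J$,
$$
\sqrt{|J|}\,(\tilde\beta\bar Z_J-1)=\frac{\delta|J^+|}{\sqrt{|J|}}+o_P(\sqrt r). \tag{17}
$$

Fix $\varepsilon\in(0,1/2)$. The interval $(K,K+\lceil(1+\varepsilon)r\delta^{-2}\rceil]$ is admissible, because $r^5\hat\ell\ge cr^3\delta^{-2}\ge\hat b-K$ and $r^{-4}\hat\ell\le C\delta^{-2}$. By (17) it satisfies (3). So $\hat J$ exists, and
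$$
|\hat J^+|\le\hat\jmath-K\le(1+2\varepsilon)r\delta^{-2}.
$$
On the other hand, (3) and (17) give $\delta^2|\hat J^+|^2\ge(1-o_P(1))\,r|\hat J|$, and $|\hat J|\ge|\hat J^+|$. Since $\varepsilon$ is arbitrary, $|\hat J^+|$, $|\hat J|$ and $\hat\jmath-K$ are all equivalent to $r\delta^{-2}$. Then (17) gives $\hat\delta/\delta\to1$.

Finally, the end points of $\mathcal I$ have ranks $K\pm(1+o_P(1))r\delta^{-2}$, which lie between $1$ and $n$. ∎

### 4.5. Expansion of the likelihood ratio

For $x=x(t)\in\mathcal I$, put $j=K(x)$, $\tau=\delta^2(K-j)$ and $J=(\min(j,K),\max(j,K)]$. Note that $t\tau\ge0$. The numbers
$$
\phi_+=\delta^{-2}\phi\big(1/(1+\delta)\big),\qquad\phi_-=\delta^{-2}\phi(1+\delta)
$$
are bounded away from zero, and they tend to $1/2$ if $\delta\to0$.

**PROPOSITION 3.** – *Uniformly for $x(t)\in\mathcal I$,*
$$
\log\Gamma_n(t)=O\big(|\delta|(e_j+e_K)\big)+\begin{cases}-(\phi_++o_P(1))\,\tau+(1+o_P(1))\dfrac{\delta S(J)}{1+\delta},&\tau>0,\\[2mm]-(\phi_-+o_P(1))\,|\tau|-(1+o_P(1))\,\delta S(J),&\tau\le0,\end{cases} \tag{18}
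$$
$$
|t|=\big(1+\delta1_{\{\tau\le0\}}+o_P(1)\big)|\tau|+O_P(|\delta|)(1+|\tau|)^{0.51}. \tag{19}
$$

*Proof.* – The sum $\sum_{X_i>x}\log(X_i/x)$ differs from $\sum_{i\le j}Z_i$ by at most $Z_j$. Hence
$$
\log L_n(x)=\sum_{i\le j}Y_i+O(|\delta|e_j),\qquad Y_i=\log(1+\hat\delta)-\frac{\hat\delta}{1+\hat\delta}\,\tilde\beta Z_i .
$$
By Proposition 2, $|j-K|=o_P(m)$. For $i<K$,
$$
Y_i=\phi\Big(\frac1{1+\hat\delta}\Big)+o_P(\delta^2)-(1+o_P(1))\frac{\delta}{1+\delta}(e_i-1),
$$
where the $o_P$ terms do not depend on $i$. The same formula holds for $i=K$ up to $O(|\delta|e_K)$. For $K<i\le j$, we have $\tilde\beta Z_i=e_i(1+\hat\delta)(1+o_P(\delta))$ uniformly, so
$$
Y_i=-\phi(1+\hat\delta)-\hat\delta(e_i-1)+o_P(\delta^2)e_i .
$$
Summing over $J$ and using $\delta^2\sum_Je_i=|\tau|+\delta^2S(J)$ gives (18).

Next, $\log(X_{(i)}/X_{(i+1)})=Z_i/i$, so
$$
|t|=\delta^2\sum_{i\in J}\frac ki\,\beta Z_i+O\big(\delta^2(e_j+e_K)\big).
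$$
Since $k/i\to1$ uniformly on $J$, (19) follows from Lemmas 1 and 2(b). ∎

*End of the proof of Theorem 1.* – By Lemma 2(b), the terms $\delta S(J)$ and $\delta(e_j+e_K)$ in (18) are $O_P(1)(1+|\tau|)^{0.51}$. So $\log\Gamma_n(t)\le O_P(1)-c|\tau|$, while (19) gives $|t|\le O_P(1)+C|\tau|$. This proves the exponential bound. At the two ends of $\mathcal I$ we have $\tau\sim\pm r$. By (19), the set $\{t:x(t)\in\mathcal I\}$ therefore contains any given compact set with probability tending to one.

Suppose that $\delta^*=0$. On compact sets, $\tau=t+o_P(1)$ and $|\delta|(e_j+e_K)=o_P(1)$ uniformly. Donsker's theorem, applied in (18) to the two independent walks on either side of $K$, gives the Wiener limit.

Suppose that $\delta^*\ne0$. On the $t$-scale, and up to factors $1+o_P(1)$, the successive gaps between observations, starting from the origin, are $\delta^2e',\delta^2e_{K-1},\dots$ on the right and $\delta^2(1+\delta)e'',\delta^2(1+\delta)e_{K+1},\dots$ on the left. These points converge to those of $\Pi$. At each of them $\log\Gamma_n$ jumps by $-\log(1+\hat\delta)$. Between them it is linear, with slope
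$$
\frac{(\tilde\beta-\tilde\alpha)K(x)}{\beta k\delta^2}\to\frac1{\delta^*(1+\delta^*)} .
$$
This gives the Poisson limit. ∎

### 4.6. Proof of Theorem 2

Put $\xi_n=-S((0,K-1])/\sqrt k$, which converges in law to $\xi$. By Section 4.5, on a compact set $\Gamma_n$ is asymptotically a function of $e'$, $e''$ and the $e_i$ with $|i-K|\le C\delta^{-2}$. These variables contribute $o_P(1)$ to $\xi_n$, because $\delta^{-2}=o(k)$. So $(\Gamma_n,\xi_n)$ converges jointly, with independent limits.

At the observation $X_{(K+1)}$, (18) gives $\log\Gamma_n=O_P(1)$. The exponential bound of Theorem 1 then shows that $\beta k\delta^2\log(\hat x_1/x_1)$ is tight. If $\delta^*=0$, the observations become dense on compact sets of the $t$-scale, and $W(t)-|t|/2$ has an almost surely unique maximizer. If $\delta^*\ne0$, the values of $\Gamma$ at its jump points are almost surely distinct. In both cases the maximizer converges to $\zeta$.

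The same bound makes the tails of $\int(1+|t|)\Gamma_n(t)\,dt$ uniformly small in probability. This gives the limit $\bar\zeta$, jointly with the others.

By (19), $\hat K-K=O_P(\delta^{-2})=o_P(k)$. By Lemmas 1 and 2(b), uniformly over the intervals $J$ between $K$ and $\hat K$,
$$
\sum_{i\in J}(\beta Z_i-1)=O_P(1/|\delta|)=o_P(\sqrt k). \tag{20}
$$
Hence $\sqrt k(\hat\beta/\beta-1)=\xi_n+o_P(1)$.

Summation by parts in (20) gives $\sum_J(\beta Z_i-1)/i=o_P(k^{-1/2})$. It follows that $\beta\log(\hat x_1/x_1)+\log(\hat K/k)=O_P(k^{-1/2})$. Since $Q(u)=x_1(p/u)^{1/\beta}$,
$$
\beta\log\frac{\hat Q(u)}{Q(u)}=O_P(k^{-1/2})+\Big(\frac\beta{\hat\beta}-1\Big)\Big(\log\frac pu+o_P(1)\Big),
$$
which proves the last assertion. ∎

### 4.7. Proof of Theorem 3

Write $\mathrm{KL}$ for the Kullback–Leibler divergence. The next lemma is a martingale form of the truncated second moment argument used for detection in [6].

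**LEMMA 4.** – *Let $F_0$ be the Pareto law on $[1,\infty)$ with index $\lambda_0$. For $1\le j\le H$, let $F_j$ be a law on $[1,\infty)$ whose local index $\lambda_j$ equals $\lambda_0$ outside an interval $A_j$, where $A_1<\dots<A_H$ are disjoint and bounded. Assume that the ratios $\lambda_0/\lambda_j$ lie in a fixed compact subset of $(0,\infty)$, that $H\to\infty$, and that, for a fixed $\varepsilon>0$,*
$$
\max_j\,n\,\mathrm{KL}(F_j,F_0)\le(1-\varepsilon)\log H .
$$
*Let $\hat R$ be a set of consecutive indices depending on the sample, whose size is bounded by a nonrandom $o(H)$. Then $H^{-1}\sum_j\mathbb P_{F_j}(j\in\hat R)\to0$.*

*Proof.* – Write $g=\lambda_0/\lambda_j$ as a function of $u=1-F_j(x)$. Under $F_j$, the log-likelihood ratio of one observation is
$$
-\log g(U)-\int_U^1(1-g(u))\,\frac{du}u,
$$
with $U$ uniform. Its mean is $\int_0^1\phi(g)=\mathrm{KL}(F_j,F_0)$. By Hardy's inequality, its second moment is at most $C\int_0^1(g-1)^2\le C\,\mathrm{KL}(F_j,F_0)$. Let $\Lambda_j$ be the likelihood ratio of the whole sample, and put $T=H^{1-\varepsilon/2}$. Chebyshev's inequality gives $\mathbb P_{F_j}(\Lambda_j>T)\le C/\log H$.

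Let $\mathcal G_j$ be generated by the sample censored at the right end of $A_j$, with $\mathcal G_0$ trivial. Then $\Lambda_j$ is $\mathcal G_j$-measurable. Moreover $\mathbb E_{F_0}(\Lambda_j\mid\mathcal G_{j-1})=1$, because the two laws agree on $\mathcal G_{j-1}$. Under $F_0$, the variable $\Lambda'_j=\Lambda_j1_{\{\Lambda_j\le T\}}$ thus has conditional mean at most $1$ and second moment at most $T$. Doob's inequality for the compensated partial sums gives
$$
\mathbb E_{F_0}\sum_{j\in\hat R}\Lambda'_j\le o(H)+4\sqrt{TH}=o(H).
$$
Finally, $\sum_j\mathbb P_{F_j}(j\in\hat R)\le\mathbb E_{F_0}\sum_{j\in\hat R}\Lambda'_j+CH/\log H=o(H)$. ∎

We turn to the theorem. Since $N\to\infty$, by passing to subsequences we may assume either that $h\to0$ (first case) or that $h\ge c$ and $p\to0$ (second case). Put $\Delta=C_1h$ in the first case, with $C_1$ a large constant, and $\Delta=\log N$ in the second. Let
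$$
H=\Big\lfloor\frac{\log(1/p)}{2\Delta}\Big\rfloor,\qquad p_j=\sqrt p\,e^{-j\Delta},\qquad y_j=\frac1{p_j(1+h)}.
$$
In both cases $\log H\sim\log N$. For $1\le j\le H$ we have $p_j\ge p$. So, by continuity, there is $\delta_j$ between $0$ and $\delta$ for which (2), computed with $(p_j,\delta_j,h,\psi)$, equals $\mathcal E$. Let $\theta_j=1$ in the first case, and let $\theta_j=1+O(\delta_j)$ be the minimizer in (2) in the second.

Define $F_j\in\mathcal F_n$ on $[1,\infty)$ by giving $1/\lambda_j$ as a function of $v=1-F_j(x)$:
$$
\frac1{\lambda_j}=\begin{cases}1,&v>p_j(1+h),\\ \theta_j(1+\delta_j\psi(u)),&v=p_j(1+hu),\ 0\le u\le1,\\ \theta_j,&v<p_j.\end{cases}
$$
Its threshold lies in $[y_j,y_je^{Ch}]$, and its tail index is of order one. Take $\lambda_0=1$.

In the first case, $\lambda_j=1$ outside $[y_j,y_{j+1})$, and $n\,\mathrm{KL}(F_j,F_0)\sim\mathcal E$ by (7). So Lemma 4 applies.

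In the second case, $n\,\mathrm{KL}(F_j,F_0)=\mathcal E$. Let $F_j'$ be obtained by resetting the index to $1$ from $y_{j+1}$ on. Then $n\,\mathrm{KL}(F_j',F_0)\le\mathcal E$, so Lemma 4 applies to the $F_j'$. Furthermore
$$
n\,\mathrm{KL}(F_j,F_j')\le Cnp_j\delta_j^2e^{-c\Delta}\le C\mathcal EN^{-c}\to0 .
$$
By Pinsker's inequality, the conclusion of the lemma holds for the $F_j$ as well.

In both cases, the indices $j$ for which the event in (4) occurs with $F=F_j$ lie in a run of length $O(1+\varepsilon_nH)=o(H)$. This proves (4). ∎

### 4.8. Proofs of the corollaries

*Proof of Corollary 1.* – (i) Take a small fixed $h$. Then $\psi=1$, $N$ is bounded and $\mathcal E\asymp n\delta^2\to\infty$, so (H1)–(H3) hold. Since $\beta k\delta^2\sim nd_n^2p^*/\alpha^*$, Theorem 2 gives the limit for $\hat x_1$.

For the other three statistics, use the i.i.d. variables $E_i=i\log(U_{i+1}/U_i)$, $i\le n$. We have $\beta Z_i=E_i$ for $i<K$, $\alpha Z_i=E_i$ for $K<i<n$, and $n\alpha\log(\hat x_0/x_0)=E_n$. Estimate (20) also holds with $\alpha$ in place of $\beta$. So the statistics for $\hat x_0$, $\hat\alpha$ and $\hat\beta$ are, up to $o_P(1)$,
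$$
\frac{x_0}{\alpha^*}E_n,\qquad-\frac{\alpha^*}{(1-p^*)\sqrt n}\sum_{K<i<n}(E_i-1),\qquad-\frac{\alpha^*}{p^*\sqrt n}\sum_{i<K}(E_i-1). \tag{21}
$$
Replacing $K$ by $\lfloor k\rfloor$ changes these by $o_P(1)$ and makes them independent, with the stated limits.

It remains to show that they are asymptotically independent of $\Gamma_n$. Fix $R$. In the construction of Lemma 1, replace $e'$, $e''$ and the $e_i$ with $0<|i-K|\le R\delta^{-2}$ by independent copies. The $U_i$ with $i>K$ change by $O_P(1/(n|\delta|))$, uniformly in $i$. Since
$$
\sum_{K<i\le n}E_i=-K\log U_{K+1}-\sum_{K<i\le n}\log U_i,\qquad E_n=e_n+o_P(1),
$$
the two sums in (21) change by $O_P(1/|\delta|)=o_P(\sqrt n)$, and $E_n$ changes by $o_P(1)$. The modified vector is independent of the variables that were replaced. For $R$ large, those variables determine the limit of $\Gamma_n$ on any given compact set. This proves the independence.

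(ii) For fixed $h$, (5) gives
$$
\Big(1-\frac C{1+h}\Big)k\phi(\alpha/\beta)\le\mathcal E\le k\phi(\alpha/\beta).
$$
If $\liminf\rho>1$, then (H1) and (H2) hold for a large fixed $h$. Also $n\delta^2\le C\mathcal E/p$ and $\log\log(1/p)\le\mathcal E$, so $\log_3(n\delta^2)=O(\log\mathcal E)$. This is (H3).

If $\limsup\rho<1$, apply the second case of Section 4.7 with $\Delta=\log\log(1/p)$ to the following laws $F_j$. The index is $1$ up to $y_j=1/p_j$ and $\beta_j$ above it, where $\beta_j$ lies between $1$ and $\beta/\alpha$ and solves $np_j\phi(1/\beta_j)=k\phi(\alpha/\beta)$. This common value is $n\,\mathrm{KL}(F_j,F_0)$, while $\log H\sim\Delta$. Resetting the index from $y_{j+1}$ on costs at most $\Delta e^{-c\Delta}\to0$ in divergence. So Lemma 4 gives (4). ∎

*Proof of Corollary 2.* – Let $c>1$. Put $d=|\beta-\alpha|\to0$ and $\omega=(d/L)^{1/s}$. Choose $h$ so that the window is $[x_1e^{-\omega},x_1]$, which lies above $x_0$ because $\limsup p<1$. On this window $\lambda\to\beta$ uniformly, so $h\sim\beta\omega$. The profiles are uniformly $s$-Hölder, and $\psi(u)\ge1-u^s-o(1)$. Since
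$$
\int_0^1(1-u^s)^2\,du=\frac{2s^2}{(s+1)(2s+1)},
$$
(7) gives
$$
\mathcal E\ge(1-o(1))\frac{s^2\,k\,d^{2+1/s}}{(s+1)(2s+1)\beta L^{1/s}}\ge\big(c^{2+1/s}-o(1)\big)\frac{\log k}{2s+1}. \tag{22}
$$
On the other hand, $\log N\le(1+o(1))(\log k)/(2s+1)$ and $\log\log n=o(\log k)$. So (H1)–(H3) hold.

Let $c<1$, and put $\omega=(d^*(np_n)/L)^{1/s}$. Choose thresholds $z_1<\dots<z_H$ with $z_j^{-\beta}\in[p_n/2,3p_n/4]$ and logarithmic spacing $C_1\omega$, where $C_1$ is large and $H\asymp1/\omega$. Put $d_j=c\,d^*(nz_j^{-\beta})$, and define $F_j$ on $[1,\infty)$ by
$$
\lambda_j(x)=\beta-\big(d_j-L|\log(z_j/x)|^s\big)^+\,1_{\{x\le z_j\}} .
$$
The tail probability of $F_j$ is at least $z_j^{-\beta}$ and is equivalent to it, so $F_j\in\mathcal H_n(c)$ for large $n$. The perturbations have disjoint supports. With $\lambda_0=\beta$, the computation in (22) is now an asymptotic equality, and it gives $n\,\mathrm{KL}(F_j,F_0)\sim c^{2+1/s}\log H$ uniformly in $j$. The indices with $|\log(T_n/z_j)|\le\varepsilon_n$ form a run of length $o(H)$, so Lemma 4 completes the proof. ∎
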